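# Tracy–Widom Approximation and Confidence Region of Singular Subspaces in Spectral Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the spectral norm distance between the empirical and true singular subspaces of a rank-$r$ matrix observed in i.i.d. Gaussian noise, when $r$ diverges. There are three results. First, we derive a representation formula in distribution: the principal angles are those of a matrix with an independent Gaussian component of constant relative size. It follows from a general theorem that runs the heat flow backwards for unit time on analytic perturbations of Gaussian matrices. Second, under a regularity condition on the signal singular values, we prove that the distance has a Tracy–Widom limit. The rank may grow at any rate up to half the dimension. If it is of smaller order than the dimension, the limit holds down to the phase transition $(d_1d_2)^{1/4}$. Third, when the smallest signal singular value exceeds a large constant times $\sqrt{d_1}$, we estimate the center and scale of the limit by a bootstrap with imaginary noise. This gives data-driven confidence regions in spectral norm with asymptotically exact level, even when the subspace cannot be estimated consistently.

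## 1 Introduction

Spectral methods replace a noisy matrix by its leading singular subspaces. Their error is classically measured by the largest principal angle, which controls the worst direction in the subspace. The theorems of Davis and Kahan (1970) and Wedin (1972) bound this angle, and Cai and Zhang (2018) determined its minimax rate. These results give an order of magnitude. Inference requires the distribution.

Most distributional results concern other distances. Xia (2021) derived an explicit series for empirical spectral projectors. He used it to prove a normal approximation for the Frobenius distance when $r^3\ll d$ and $\lambda_r\gg\sqrt{rd}$, where $d$ is the larger dimension and $\lambda_r$ is the smallest signal singular value. His confidence regions assume that the signal singular values are known. See Koltchinskii and Lounici (2017) and Agterberg (2026) for related models. For fixed rank, Bao, Ding and Wang (2021) obtained limit laws down to the phase transition of Benaych-Georges and Nadakuditi (2012), and Chang and Cape (2025) obtained a Gumbel limit for the two-to-infinity norm. Silin and Fan (2020) calibrated a statistic of spectral norm type for covariance eigenspaces in a regime where the linear perturbation term dominates. Johnstone (2008) proved a Tracy–Widom law for the angles between two *independent* subspaces. To our knowledge, no limit law was known for the spectral norm error at diverging rank outside the linear regime.

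We consider the model
$$\hat M=M+Z\in\mathbb R^{d_1\times d_2},\qquad M=U\Lambda V^{\mathsf T},\qquad Z_{ij}\overset{i.i.d.}{\sim}\mathcal N(0,1).$$
Here $U,V$ have $r$ orthonormal columns, and $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_r)$ with $\lambda_1\ge\dots\ge\lambda_r>0$. Let $\hat\lambda_j$ be the singular values of $\hat M$, let $\hat U,\hat V$ contain its top $r$ singular vectors, and put $\hat P=\hat U\hat U^{\mathsf T}$. The eigenvalues of
$$B=U^{\mathsf T}(I-\hat P)U$$
are the squared sines of the principal angles, so $\|\hat U\hat U^{\mathsf T}-UU^{\mathsf T}\|^2=\lambda_{\max}(B)$.

The leading term of Xia's series for $B$ is a Wishart matrix. Its largest eigenvalue has relative fluctuations of order $d^{-1/2}r^{-1/6}$. When $\lambda_r\asymp\sqrt d$, however, the remainder has constant relative size, and it depends on the same noise. No truncation of fixed order is accurate enough. We instead use the fact that the subspace depends analytically on the noise.

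We prove the following.

1. A small analytic perturbation of a Gaussian matrix distribution is close in total variation to a Gaussian convolution carrying half of the variance (Theorem 1). As a result, $B$ is approximately a mixture of noncentral Wishart matrices (Theorem 2).
2. The squared distance has a Tracy–Widom limit on the scale $\sqrt{d_1}\,\lambda_r^{-2}r^{-1/6}$, provided $\lambda_r\ge(1+c)(d_1d_2)^{1/4}$, $\lambda_r\ge C\sqrt r$ and the spectrum of $\Lambda$ is regular at its lower end (Theorem 3).
3. If $\lambda_r\ge C\sqrt{d_1}$, the center and scale can be estimated without knowing $\Lambda$ (Theorem 4). The resulting confidence region has asymptotically exact level (Theorem 5).

Section 2 gives the representation formula and Section 3 the limit theorem. Sections 4 and 5 treat estimation of the center and confidence regions. Proofs are in Section 6 and the appendices.

Throughout,
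$$n=d_1-r,\qquad y=r/n,\qquad \epsilon=\sqrt{d_1}/\lambda_r,\qquad m_A(z)=r^{-1}\mathrm{tr}(z-A)^{-1}.$$
For matrices, $\|\cdot\|$ and $O(\cdot)$ refer to the spectral norm. The transpose $\mathsf T$ never includes complex conjugation. "W.h.p." means with probability tending to one.

## 2 Representation formula of principal angles

Let $\mathbb V$ be one of two spaces: $\mathbb R^{n\times r}$ with $r\le n$ and $N=n$, or the real symmetric $r\times r$ matrices with $N=r/2$. Gradients on its complexification $\mathbb V_{\mathbb C}$ are taken with respect to $\langle x,x'\rangle=\mathrm{tr}(x^{\mathsf T}x')$. Call $G\in\mathbb V$ *standard* if its density is proportional to $e^{-N\langle x,x\rangle/2}$. In the symmetric case, $G$ is a GOE matrix. In both cases,
$$\mathbb P(\|G\|>2+t)\le 2e^{-Nt^2/2},\qquad |\langle x,x'\rangle|\le 2N\|x\|\|x'\|.\tag{1}$$

**Theorem 1.** *Let $\varrho\ge3$ and $\delta\le1/400$. Let $\phi$ be holomorphic on $\{x\in\mathbb V_{\mathbb C}:\|x\|<40\varrho\}$ and real at real points, with $\|\nabla\phi\|\le\delta$. Suppose that $X\in\mathbb V$ has a density proportional to*
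$$\exp\{-N\langle x,x\rangle/2+N\phi(x)\}\quad\text{on }\{\|x\|\le10\varrho\}.$$
*Then an enlarged probability space carries a matrix $Y$, a standard $W$ independent of $X$, and a standard $G'$ independent of $Y$, such that*
$$X=Y/2+G'/\sqrt2,\qquad \|Y-X-W\|\le16\delta$$
*with probability at least $1-C\,\mathbb P(\|X\|>\varrho)-C_\varrho e^{-c\sqrt N}$.*

No invariance of $\phi$ is assumed, and the law of $X$ may be nearly singular with respect to that of $G$.

**Remark 1.** The use of a Gaussian component to prove universality goes back to Johansson (2001). Erdős et al. (2010) created a vanishingly small component by reversing the heat flow for independent entries. Figalli and Guionnet (2016) treated perturbative several-matrix models by approximate transport maps. Our expansion resembles that of Brydges and Kennedy (1987), run in the ill-posed direction.

**Theorem 2.** *Let $r\le d_1/2$ and $d_2\le\kappa d_1$. There are $C,c>0$, depending only on $\kappa$, such that the following holds if $\lambda_r\ge C\sqrt{d_1}$. An enlarged probability space carries $\Xi\in\mathbb R^{n\times r}$ and standard $G_0,G'$, with $G'$ independent of $\Xi$, such that*
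$$B=n\Lambda^{-1}\big(\Xi+G'/\sqrt2\big)^{\mathsf T}\big(\Xi+G'/\sqrt2\big)\Lambda^{-1},\qquad \|\Xi-G_0/\sqrt2\|\le C\epsilon$$
*with probability at least $1-Ce^{-c\sqrt{d_1}}$.*

Thus all higher order perturbation terms can be absorbed into $\Xi$. No eigengap or condition number assumption is needed here.

## 3 Tracy–Widom approximation

Fix $\kappa\ge1$ and consider a sequence of models satisfying the following conditions.

**(A1)** $r\to\infty$, $r\le d_1/2$ and $\kappa^{-1}\le d_2/d_1\le\kappa$.

**(A2)** $\lambda_1\le(1+\kappa\sqrt y)\lambda_r$, and for each fixed $t\in(0,1]$,
$$\liminf\ r^{-1}\#\{j:\lambda_j\le(1+t\sqrt y)\lambda_r\}\ge t^{3/2}/\kappa .$$

Let $\mathrm{TW}_1$ denote the Tracy–Widom law of the GOE.

**Theorem 3.** *Assume (A1) and (A2). There is $C=C(\kappa)$ such that, if*
$$\lambda_r\ge(1+\kappa^{-1})(d_1d_2)^{1/4}\quad\text{and}\quad\lambda_r\ge C\sqrt r,\tag{2}$$
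*then there are deterministic $\mu\asymp d_1\lambda_r^{-2}$ and $\varsigma\asymp\sqrt{d_1}\,\lambda_r^{-2}r^{-1/6}$ with*
$$\frac{\|\hat U\hat U^{\mathsf T}-UU^{\mathsf T}\|^2-\mu}{\varsigma}\xrightarrow{\ d\ }\mathrm{TW}_1 .$$

The statement for $\hat V$ follows by transposition. When $r=o(d_1)$, the second condition in (2) is automatic. The first only asks that $\lambda_r$ exceed the threshold of Benaych-Georges and Nadakuditi (2012) by a fixed factor.

**Remark 2.** At proportional rank, (A2) asks for a bounded condition number and a spectrum whose density vanishes no faster than a square root at its lower end. At smaller rank it confines the singular values to a window of relative width $\sqrt{r/d_1}$. This covers equal singular values. It also covers, conditionally on $F$, the spiked covariance signal $M=\sqrt\theta\,UF^{\mathsf T}$ with i.i.d. Gaussian $F\in\mathbb R^{d_2\times r}$ and $r\le d_2/2$. Some crowding near $\lambda_r$ is to be expected, since an isolated $\lambda_r$ should give a Gaussian limit. We do not treat spectra outside (A2).

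## 4 Estimating the center and scale

The constants $\mu$ and $\varsigma$ depend on $\Lambda$, and we have no closed form for them. They can, however, be read off from the Stieltjes transform of $B$ away from its spectrum. At a square-root edge, the inverse of the Stieltjes transform is analytic, and the edge is its critical value.

Let $m$ be holomorphic near a real point $z_0$ and real on the real axis. Let $K_k$ be the Taylor polynomial at $g_0=m(z_0)$ of the local inverse of $m$, of degree
$$k=2+\lceil(\log r)/20\rceil .$$
Let $\hat g$ be the smallest real zero of $K_k'$ exceeding $g_0$, and define
$$\mathrm{Edge}(m,z_0)=\big(K_k(\hat g),\ K_k''(\hat g)/2\big).$$

It remains to estimate $m_B$. An ordinary parametric bootstrap would treat $\hat M$ as the signal, although $\hat M$ already contains noise. We first cancel that noise in expectation by adding imaginary noise, a device due to Stefanski (1989).

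For a complex $d_1\times d_2$ matrix $A$, let $\Pi(A)$ be the Riesz projector of $AA^{\mathsf T}$ for its $r$ eigenvalues of largest modulus. Fix $\eta>0$ and proceed as follows.

1. Draw independent copies $Z',Z''$ of $Z$. Put $P_1=\Pi(\hat M+iZ')$ and $P_2=\Pi(\hat M+iZ'+Z'')$.
2. Let $B^\dagger$ be the $r\times r$ matrix of $P_1(I-P_2)$ on the range of $P_1$, in a Hermitian orthonormal basis.
3. Put $\hat m(z)=\tfrac12\big(m_{B^\dagger}(z)+\overline{m_{B^\dagger}(\bar z)}\big)$ and $z_0=\|B^\dagger\|+\eta\sqrt{rn}/\hat\lambda_r^2$.
4. Set $(\hat\mu,\hat\gamma)=\mathrm{Edge}(\hat m,z_0)$ and $\hat\varsigma=\hat\gamma^{1/3}r^{-2/3}$.

If any step is undefined, set $\hat\mu=\hat\varsigma=1$.

**Theorem 4.** *Assume (A1) and (A2). There is $\eta_0(\kappa)>0$ such that, if $\eta\le\eta_0$ and $\lambda_r\ge C(\kappa,\eta)\sqrt{d_1}$, then*
$$\frac{|\hat\mu-\mu|}{\varsigma}+\Big|\frac{\hat\varsigma}{\varsigma}-1\Big|=O_P(r^{-1/6}),$$
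*where $\mu,\varsigma$ are those constructed in the proof of Theorem 3.*

## 5 Confidence regions of singular subspaces

Let $q_{1-\alpha}$ be the $(1-\alpha)$-quantile of $\mathrm{TW}_1$, and define
$$\mathcal M_\alpha=\big\{L\in\mathbb R^{d_1\times r}:\ L^{\mathsf T}L=I_r,\ \ \|LL^{\mathsf T}-\hat U\hat U^{\mathsf T}\|^2\le\hat\mu+q_{1-\alpha}\hat\varsigma\big\}.$$
Theorems 3 and 4 and Slutsky's lemma give the following.

**Theorem 5.** *Under the conditions of Theorem 4, $\mathbb P(U\in\mathcal M_\alpha)\to1-\alpha$ for every $\alpha\in(0,1)$.*

**Remark 3.** The signal condition has no factor $\sqrt r$. Its order $\sqrt{d_1}$ is necessary for nontrivial estimation (Cai and Zhang, 2018). The constants in our proofs are not optimized, and we make no claim about accuracy at moderate dimensions.

## 6 Proofs

### 6.1 Proof of Theorem 1

We may assume that $N$ is large. Put $q=\lfloor\sqrt N\rfloor$. Let $W_t$ be Brownian motion in $\mathbb V$ with $W_1$ standard, and let $\mathcal L=\Delta/(2N)$ be its generator. We first solve approximately, for $t\in[0,1]$,
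$$\partial_t\psi+\mathcal L\psi+\tfrac12\langle\nabla\psi,\nabla\psi\rangle=0,\qquad\psi_0=\phi.\tag{3}$$

**Step 1: a formal solution.** Let $\phi_q$ be the Taylor polynomial of $\phi$ of degree $q+1$. By Cauchy's estimate, the degree-$j$ part of $\nabla\phi$ has norm at most $\delta(\|x\|/40\varrho)^j$. Therefore
$$\|\nabla\phi_q(x)\|\le2\delta\max(1,\|x\|/20\varrho)^q\quad\text{for all }x,\tag{4}$$
and $|\phi-\phi_q|\le C\varrho N2^{-q}$ for $\|x\|\le10\varrho$.

On polynomials, $e^{-t\mathcal L}$ is well defined, and $e^{-t\mathcal L}p(x)=\mathbb E\,p(x+iW_t)$. Define real polynomials $\psi^{(k)}_t$, with gradients $u_t^{(k)}$, by
$$\psi_t^{(1)}=e^{-t\mathcal L}\phi_q,\qquad \psi_t^{(k)}=-\frac12\int_0^te^{-(t-s)\mathcal L}\sum_{j=1}^{k-1}\langle u_s^{(j)},u_s^{(k-j)}\rangle\,ds .$$
Since Hessians are symmetric,
$$u_t^{(k)}(x)=-\int_0^t\sum_{j=1}^{k-1}\mathbb E\,\big(Du_s^{(j)}[u_s^{(k-j)}]\big)(x+iW_{t-s})\,ds.\tag{5}$$

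**Step 2: bounds.** For $k\le q$ and $0\le\rho<15\varrho$, set
$$\mathcal N_k(t,\rho)=\Big\|\sup_{\|x\|\le\rho}\|u_t^{(k)}(x+iW_{1-t})\|\Big\|_{L^{q/k}},$$
where the supremum is over complex $x$. Jensen's inequality, (4) and (1) give
$$\mathcal N_1\le2\delta\big[\mathbb E\exp\{q^2(\|W_1\|-15)_+/60\}\big]^{1/q}\le4\delta .$$
Apply Jensen's and Hölder's inequalities to (5), bounding $Du^{(j)}$ by Cauchy's estimate. For $0<\tau<15\varrho-\rho$, this gives
$$\mathcal N_k(t,\rho)\le\frac1\tau\int_0^t\sum_{j=1}^{k-1}\mathcal N_j(s,\rho+\tau)\,\mathcal N_{k-j}(s,\rho)\,ds .$$
We claim that
$$\mathcal N_k(t,\rho)\le\frac{4\delta}{k^2}\Big(\frac{200\,\delta t}{15\varrho-\rho}\Big)^{k-1}.$$
For the induction step, take $\tau=(15\varrho-\rho)/k$. Use $(1-1/k)^{-(j-1)}\le e$, $k/(k-1)\le2$ and $\sum_jj^{-2}(k-j)^{-2}\le8/k^2$. The result is the claimed bound multiplied by $64e/200<1$.

Now take $\rho=10\varrho+4$. Since $\mathbb P(\|W_{1-t}\|\le4)\ge1/2$, we obtain
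$$\|u_t^{(k)}(x)\|\le2\mathcal N_k(t,\rho)\le8\delta\,2^{1-k}\qquad(\|x\|\le10\varrho).$$
Put $\psi=\sum_{k\le q}\psi^{(k)}$ and $u=\nabla\psi$. On this ball, $\|u\|\le16\delta$, and the left side of (3) equals
$$\frac12\sum_{j,l\le q,\ j+l>q}\langle u^{(j)},u^{(l)}\rangle=O(Nq^22^{-q}).\tag{6}$$

**Step 3: change of measure.** Let $\mathbb P_0$ be the law of the path $Y_t=G+W_t$, with $G$ standard and independent of $(W_t)$. Let $\mathbb P_1$ be the law of the solution of
$$dY_t=u_t(Y_t)\,dt+dW_t,\qquad Y_0=X,$$
where $(W_t)$ is independent of $X$ and the drift is switched off once $\|Y_t\|\ge10\varrho$. For this solution, $\|Y_t-X-W_t\|\le16\delta$.

Define
$$\mathcal E=\Big\{\|Y_1\|\le3\varrho,\ \sup_{t\le1}\|Y_t\|<10\varrho\Big\}.$$
By (1) and Lévy's inequality, $\mathbb P_1(\mathcal E^c)\le\mathbb P(\|X\|>\varrho)+Ce^{-N/2}$. On $\mathcal E$, Girsanov's theorem, Itô's formula and (6) give, for a normalizing constant $c_0$,
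$$\frac{d\mathbb P_1}{d\mathbb P_0}=c_0\exp N\Big\{\phi(Y_0)+\int_0^1\langle u,dY\rangle-\frac12\int_0^1\langle u,u\rangle dt\Big\}=c_0e^{N\psi_1(Y_1)}\big(1+O(C_\varrho e^{-cq})\big).$$
Let $\mathbb Q=c_0e^{N\psi_1(Y_1)}\mathbf 1\{\|Y_1\|\le3\varrho\}\,\mathbb P_0$. Under $\mathbb P_0$, the process $Y_t-\frac{1+t}2Y_1$ is independent of $Y_1$, and its norm stays below $12$ with probability $1-Ce^{-N/2}$. Hence $\mathcal E^c$ carries at most a fraction $Ce^{-N/2}$ of the mass of $\mathbb Q$.

It follows that $\mathbb P_1$ is within total variation distance $C\,\mathbb P(\|X\|>\varrho)+C_\varrho e^{-cq}$ of the normalized $\mathbb Q$. Under the latter, $\sqrt2(Y_0-Y_1/2)$ is standard and independent of $Y_1$. A maximal coupling, conditional on $Y=Y_1$, completes the proof with $W=W_1$. ∎

The construction is measurable in $\phi$. We may therefore apply it conditionally on a $\sigma$-field $\mathcal H$, on an $\mathcal H$-event where the hypotheses hold. Then $W$ is independent of all the original variables, and $G'$ is independent of $(Y,\mathcal H)$.

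### 6.2 Proof of Theorem 2

The law of $B$ does not depend on $U$, so we take $U$ Haar distributed and independent of $Z$. Given $\hat M$, it has density proportional to $\exp\mathrm{tr}(U^{\mathsf T}\hat MV\Lambda)$, as in Hoff (2007).

Let $\hat U_\perp$ be a uniformly random orthonormal basis of the complement of $\hat U$. Write
$$T=\hat U_\perp^{\mathsf T}U,\qquad \hat U^{\mathsf T}U=O(I-T^{\mathsf T}T)^{1/2},$$
with $O$ orthogonal. Then $B=T^{\mathsf T}T$. Under Haar measure, $O$ and $T$ are independent, and $T$ has density proportional to $\det(I-T^{\mathsf T}T)^{-1/2}$ (Eaton, 1989, Chapter 7).

Let $\mathcal H=\sigma(\hat M,\hat U,\hat U_\perp,O)$. Given $\mathcal H$, the density of $T$ on $\{\|T\|<1\}$ is therefore proportional to
$$\det(I-T^{\mathsf T}T)^{-1/2}\exp\mathrm{tr}\big\{(I-T^{\mathsf T}T)^{1/2}O^{\mathsf T}\hat U^{\mathsf T}\hat MV\Lambda+T^{\mathsf T}\hat U_\perp^{\mathsf T}\hat MV\Lambda\big\}.\tag{7}$$
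Set
$$X=T\Lambda/\sqrt n,\qquad J=\hat U_\perp^{\mathsf T}\hat MV/\sqrt n,\qquad S_0=\Lambda^{-1}O^{\mathsf T}\hat U^{\mathsf T}\hat MV .$$
The matrices $J$ and $S_0$ are $\mathcal H$-measurable. Write $\sqrt{1-t}=1-\sum_{k\ge1}c_kt^k$. Then the conditional density of $X$ has the form required by Theorem 1, with $N=n$ and
$$\phi(x)=\langle x,J\rangle-\tfrac12\mathrm{tr}\{x^{\mathsf T}x(S_0-I)\}-\sum_{k\ge2}c_k\mathrm{tr}\{x^{\mathsf T}x(n\Lambda^{-2}x^{\mathsf T}x)^{k-1}S_0\}-\tfrac1{2n}\log\det(I-n\Lambda^{-2}x^{\mathsf T}x).$$

The following estimates hold with probability $1-Ce^{-cd_1}$. We have $\|Z\|\le C\sqrt{d_1}$, so Wedin's theorem gives $\|T\|+\|(I-\hat V\hat V^{\mathsf T})V\|\le C\epsilon$. Since $\hat\lambda_{r+1}\le\|Z\|$, it follows that $J=O(\epsilon)$.

Let $U_\perp$ complement $U$, and let $O'$ be the orthogonal polar factor of $\hat U_\perp^{\mathsf T}U_\perp$. By the randomization of $\hat U_\perp$, the matrix $O'$ is independent of $(U,Z)$. Thus $G=-O'U_\perp^{\mathsf T}ZV/\sqrt n$ is standard, and
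$$X=J-\hat U_\perp^{\mathsf T}ZV/\sqrt n=G+O(\epsilon).$$
In particular, $\|X\|\le3$. Finally,
$$S_0=(I-n\Lambda^{-2}X^{\mathsf T}X)^{-1/2}\,\Lambda^{-1}\big(\Lambda+U^{\mathsf T}ZV-\sqrt n\,T^{\mathsf T}J\big)=I+O(\epsilon).$$

Differentiating term by term now gives $\|\nabla\phi\|\le C\epsilon$ on the complex ball of radius $120$. Apply Theorem 1 with $\varrho=3$, and take $\Xi=Y/2$ and $G_0=(G+W)/\sqrt2$. ∎

## Appendix A: Proofs of Theorems 3 and 4

We choose a small $\delta_1=\delta_1(\kappa)$, and then a small $\delta_2=\delta_2(\kappa,\delta_1)$. If $C$ in (2) is large, then $\epsilon\sqrt y\le\delta_1\delta_2$. Passing to subsequences, we may work in one of three ranges:

- **(I)** $\epsilon\le\delta_1$ and $\sqrt y\le\delta_1$;
- **(II)** $\epsilon>\delta_1$ and $\sqrt y\le\delta_2$;
- **(III)** $\sqrt y>\delta_1$ and $\epsilon\le\delta_2$.

Write $\delta=\delta_1$ in (I), and $\delta=\delta_2$ otherwise. Constants $c,C$ depend on $\kappa$, and in (II) and (III) also on $\delta_1$. They never depend on the current $\delta$.

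Put
$$b_0=n/\lambda_r^2,\qquad\Sigma=\lambda_r^2\Lambda^{-2}=\mathrm{diag}(\sigma_j),\qquad D=(\Sigma-I)/\sqrt y=\mathrm{diag}(D_j),$$
$$\mathsf B=B/b_0,\qquad \mathsf A=n^{-1}U^{\mathsf T}(I-\hat P)\hat MV\Lambda .$$
By (A2), $-2\kappa\le D_j\le D_r=0$. Let $Z_{11},Z_{12},Z_{21},Z_{22}$ be the blocks of $Z$ in orthonormal bases $(U,U_\perp)$ and $(V,V_\perp)$.

### A.1 Expansion at strong signal

Let $P(E)=\Pi(M+E)$ and $Q=I-UU^{\mathsf T}$. Apply Theorem 1 of Xia (2021) to the symmetric dilation of $M+E$. For $\|E\|<\lambda_r/4$, it gives
$$P(E)=UU^{\mathsf T}+\sum_{k\ge1}P^{(k)}(E),\qquad P^{(1)}(E)=QEV\Lambda^{-1}U^{\mathsf T}+U\Lambda^{-1}V^{\mathsf T}E^{\mathsf T}Q.\tag{8}$$
Here $P^{(k)}$ is a sum of at most $4^k$ signed products. Each has $k$ factors $E$ or $E^{\mathsf T}$, $k$ factors $\Lambda^{-1}$, and otherwise fixed contractions. The formula extends to complex $E$ by analyticity.

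The operator $P(E_1)(I-P(E_1+E_2))/b_0$ on the range of $P(E_1)$ has, in the basis $P(E_1)U$, the matrix
$$\mathsf B(E_1,E_2)=b_0^{-1}\big(U^{\mathsf T}P(E_1)U\big)^{-1}U^{\mathsf T}P(E_1)\big(P(E_1+E_2)-P(E_1)\big)^2P(E_1)U .$$
In particular, $\mathsf B=\mathsf B(0,Z)$. The lowest order term is
$$\mathsf B_0(E_2)=n^{-1}\Sigma^{1/2}V^{\mathsf T}E_2^{\mathsf T}QE_2V\Sigma^{1/2}.$$
Let $\mathcal C=\{\|E_1\|,\|E_2\|\le C\sqrt{d_1}\}$.

**Lemma 1.** *Suppose $\epsilon\le c$. Then $\mathsf B(\cdot,\cdot)$ is $C/\sqrt n$-Lipschitz on $\mathcal C$ in Frobenius norm. Let $E_1=Z+iZ'$ and $E_2=Z''$. There are deterministic real $\beta,\beta'=O(\epsilon)$ such that, w.h.p.,*
$$\sup_{|\zeta|\le1}\|\mathsf B(\zeta E_1,E_2)-\mathsf B_0(E_2)-\beta I\|+\|\mathsf A-\beta'I\|\le C\epsilon\sqrt y .$$

*Proof.* By (8), $\mathsf R=\mathsf B(\cdot,\cdot)-\mathsf B_0$ is a geometrically convergent series of matrix products of degree at least three. On $2\mathcal C$ it has norm $O(\epsilon)$ and Frobenius Lipschitz constant $O(\epsilon/\sqrt n)$. This gives the first claim.

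Condition on the convex set $\mathcal C$, which has probability tending to one. Gaussian concentration and a net of the unit sphere of $\mathbb C^r$ give
$$\mathbb E\|\mathsf R(\zeta E_1,E_2)-\mathbb E\mathsf R(\zeta E_1,E_2)\|\le C\epsilon\sqrt y\qquad(|\zeta|\le2).$$
The law of $E_1$ is invariant under multiplication by $e^{i\theta}$. By the mean value property, $\mathbb E\mathsf R(\zeta E_1,E_2)=\mathbb E\mathsf R(0,E_2)$.

If $\Lambda=\lambda_rI$, this mean is a scalar matrix $\beta I$, by invariance under simultaneous rotation of the columns of $U$ and $V$. By (A2), replacing each factor $\lambda_r^{-1}I$ by $\Lambda^{-1}$ changes the series by $O(\epsilon\sqrt y)$. Cauchy's formula on $|\zeta|=2$ now bounds the expected supremum over $|\zeta|\le1$. Concentration gives the bound w.h.p.

Finally, $\mathsf A=\mathsf B\Sigma^{-1}+n^{-1}U^{\mathsf T}(I-\hat P)ZV\Lambda$. By (8), the quadratic terms cancel. The same argument therefore applies to $\mathsf A$. ∎

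### A.2 Expansion at small rank

Let $\Gamma$ be the Gaussian matrix obtained by stacking $Z_{21}$ and $Z_{12}^{\mathsf T}$. A *noise term* is a real matrix of the form
$$\mathsf L=\frac{\alpha Z_{11}+\alpha'Z_{11}^{\mathsf T}}{\sqrt r}+\frac{\Gamma^{\mathsf T}F\Gamma-(\mathrm{tr}F)I}{\sqrt{rn}},$$
where $\alpha,\alpha'$ are deterministic, $F$ is a function of $Z_{22}$, and $|\alpha|+|\alpha'|+\|F\|\le C$.

Call a random matrix *expandable* if, w.h.p., it equals
$$aI+\sqrt y\,\big(a'D+\mathsf L+O(\delta)\big)$$
for bounded deterministic $a,a'$ and a noise term $\mathsf L$. We call $a$ its *scalar part*. By Lemma 5, $\|\mathsf L\|\le C$ w.h.p. Since $\sqrt y\le\delta$ in (I) and (II), expandability is preserved there by sums, products, transposes and functions analytic near the scalar part.

**Lemma 2.** *In ranges (I) and (II), $\mathsf B$ and $\mathsf A$ are expandable. If*
$$\mathsf B=a_0I+\sqrt y\,\big(a_1D+\mathsf L+O(\delta)\big),$$
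*then $a_0\ge c$, $b_0a_0\le1-c$ and $a_1\ge0$. The scalar part $a_0'$ of $\mathsf A$ satisfies $-C\delta\le a_0'\le1/b_0$.*

*Proof.* In (I), Lemma 1 gives the result with $a_0=1+\beta$, $a_1=1$, $a_0'=\beta'$ and $\mathsf L=(Z_{21}^{\mathsf T}Z_{21}-nI)/\sqrt{rn}$.

In (II), put $\lambda=\lambda_r\asymp\sqrt n$, $n_1=n$ and $n_2=d_2-r$. Let $\mathcal R(z)$ be the resolvent of the symmetric dilation of $Z_{22}$. By Schur's formula, the $2r\times2r$ signal corner of the resolvent of the dilation of $\hat M$ is the inverse of
$$\mathcal S(z)=\begin{pmatrix}z-Z_{12}\mathcal R_{22}Z_{12}^{\mathsf T}&-\Lambda-Z_{11}-Z_{12}\mathcal R_{21}Z_{21}\\ -(\Lambda+Z_{11}+Z_{12}\mathcal R_{21}Z_{21})^{\mathsf T}&z-Z_{21}^{\mathsf T}\mathcal R_{11}Z_{21}\end{pmatrix}.$$

Away from the spectrum, the Marchenko–Pastur law gives $\mathrm{tr}\,\mathcal R_{jj}=n_j/\omega_j+O_P(n^{-1/2})$ (Bai and Silverstein, 2010). Here, with $w=\omega_1\omega_2$,
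$$z=\omega_1(1+n_2/w)=\omega_2(1+n_1/w),\qquad z^2=(w+n_1)(w+n_2)/w .$$
Consider a circle of radius $c\sqrt n$ around the positive $z$ corresponding to $w=\lambda^2$. By (2), it lies to the right of $\|Z\|+c\sqrt n$ w.h.p. On this circle, Lemma 5 gives
$$\mathcal S=\mathcal S_0+O(\sqrt r),\qquad \mathcal S_0=\begin{pmatrix}\omega_1&-\lambda\\-\lambda&\omega_2\end{pmatrix}\otimes I_r,\qquad\|\mathcal S_0^{-1}\|\le C/\sqrt n .$$
By homotopy, $\det\mathcal S$ has $r$ zeros inside the circle. They are $\hat\lambda_1,\dots,\hat\lambda_r$, because $\hat\lambda_{r+1}\le\|Z\|$. Thus
$$U^{\mathsf T}\hat PU=\frac1{\pi i}\oint(\mathcal S^{-1})_{11}\,dz,\qquad U^{\mathsf T}\hat P\hat MV=\frac1{\pi i}\oint z(\mathcal S^{-1})_{12}\,dz .$$

Expand $\mathcal S^{-1}$ to first order, with relative error $O(y)$, and use $\Lambda=\lambda(I-\frac12\sqrt yD+O(y))$. This shows that $\mathsf B$ and $\mathsf A$ are expandable. Since $2z\,dz=(1-n_1n_2/w^2)\,dw$, the residues of $\mathcal S_0^{-1}$ give
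$$b_0a_0=b(\lambda):=\frac{n_1(\lambda^2+n_2)}{\lambda^2(\lambda^2+n_1)},\qquad b_0a_0'=\frac{n_1n_2}{\lambda^4}.$$
The linear coefficient of $\Lambda-\lambda I$ in $B$ is $b'(\lambda)<0$, so $a_1>0$. The remaining inequalities follow from (2). ∎

In range (III), set $a_0=1+\beta$. In all three ranges, define
$$H=(\mathsf B-a_0I)/\sqrt y .$$

### A.3 Reduction to deformed Gaussian models

We use two models. In both, $G$ is standard, $\|R\|\le C$ and $c\le s\le C$.

**(a)** $R$ is symmetric, $\mathsf H=R+\sqrt sG$ and $\bar R=R$. With $m=m_{\bar R}$, put
$$\Phi(w)=w+sm(w),\qquad\Psi=m .$$

**(b)** $R$ is $n\times r$ with $c\le y\le1$, $\mathsf H=(R+\sqrt sG)^{\mathsf T}(R+\sqrt sG)$ and $\bar R=R^{\mathsf T}R$. With $m=m_{\bar R}$ and $\tilde m=ym+(1-y)/w$, put
$$\Phi(w)=w(1+sym)(1+s\tilde m),\qquad\Psi=m/(1+sym).$$

Call $R$ *regular* if $\Phi$ has a critical point $w_*\ge\lambda_{\max}(\bar R)+c$. On $(\lambda_{\max}(\bar R),C]$ we have $\Phi''\ge c$. In (b), this follows by expanding $\Phi$, since $wm$, $w\tilde m$ and $\tilde m$ are completely monotone.

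For regular $R$, we also have $\Psi'(w_*)\le-c$. So $K=\Phi\circ\Psi^{-1}$ is holomorphic and bounded on a disc of radius $c$ about $g_*=\Psi(w_*)$. Put
$$\mathsf e=K(g_*),\qquad\gamma=K''(g_*)/2\asymp1 .$$
Near $\mathsf e$, the Stieltjes transform $\mathsf g$ of the deterministic equivalent of the spectral law of $\mathsf H$ is the branch of $K^{-1}$ with $\mathsf g(z)<g_*$ for $z>\mathsf e$ (Pastur, 1972; Dozier and Silverstein, 2007). The corresponding density behaves like $\pi^{-1}\sqrt{(\mathsf e-x)_+/\gamma}$.

We use the following known result. For any sequence of deterministic regular $R$,
$$r^{2/3}\gamma^{-1/3}\big(\lambda_{\max}(\mathsf H)-\mathsf e\big)\xrightarrow{\ d\ }\mathrm{TW}_1.\tag{9}$$
For (a), see Lee and Schnelli (2015), and Alt et al. (2020) for general $r$-dependent $R$. For (b), see Zhang and Pan (2020). By the subsequence principle, the convergence is uniform over regular $R$.

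**Lemma 3.** *On an enlarged probability space, the following holds w.h.p. In ranges (I) and (II), $H$ has the form (a). In range (III), $\mathsf B$ has the form (b). In each case $R$ is independent of $G$ and is regular w.h.p.*

*Proof.* **Step 1: range (III).** Put $s=\frac12\min_j\sigma_j$. In Theorem 2, split
$$G'\Sigma^{1/2}/\sqrt2=G_1(\Sigma/2-sI)^{1/2}+\sqrt sG$$
with independent standard $G_1,G$. This gives (b) with $R=\Xi\Sigma^{1/2}+G_1(\Sigma/2-sI)^{1/2}$. Since $G_1$ is independent of $\Xi$, we can couple $R$ within $O(\epsilon)$ of
$$R_0=\tilde G(\Sigma-sI)^{1/2},\qquad\tilde G\text{ standard}.\tag{10}$$

**Step 2: a GOE component in ranges (I) and (II).** In Section 6.2, write the polar decomposition $T=\Omega B^{1/2}$, and let $\mathcal H'=\mathcal H\vee\sigma(\Omega)$. The polar Jacobian is $\det B^{(n-r-1)/2}$. By (7), the conditional density of $\mathsf B$ given $\mathcal H'$ is proportional to $e^{n\ell/2}$, where
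$$\ell(\mathsf b)=\tfrac{n-r-1}n\log\det\mathsf b-\tfrac1n\log\det(I-b_0\mathsf b)+\tfrac2{b_0}\mathrm{tr}\{S_+(I-b_0\mathsf b)^{1/2}\}+2\,\mathrm{tr}\{S_-\mathsf b^{1/2}\}.$$
The $\mathcal H'$-measurable coefficients are
$$S_+=\lambda_r^{-2}O^{\mathsf T}\hat U^{\mathsf T}\hat MV\Lambda=(I-B)^{-1/2}\big(\Sigma^{-1}+\lambda_r^{-2}Z_{11}\Lambda-b_0\mathsf A\big),$$
$$S_-=n^{-1}b_0^{1/2}\,\Omega^{\mathsf T}\hat U_\perp^{\mathsf T}\hat MV\Lambda=\mathsf B^{-1/2}\mathsf A .$$
By Lemma 2, they are expandable, with scalar parts $s_+\ge0$ and $s_-\ge-C\delta$.

At $\mathsf b=a_0I$ and $S_\pm=s_\pm I$, the Hessian of $\ell$ is $-h$ times the identity, where
$$h=(1-y)a_0^{-2}+\tfrac12b_0s_+(1-b_0a_0)^{-3/2}+\tfrac12s_-a_0^{-3/2}+O(1/n)\asymp1 .$$
Define the $\mathcal H'$-measurable matrix $H_\star=\nabla\ell(a_0I)/(h\sqrt y)$. Power series expansion shows that, w.h.p. and on any fixed complex ball,
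$$y^{-1/2}\nabla\ell(a_0I+\sqrt y\,x)=h(H_\star-x)+O(\sqrt y).\tag{11}$$
The left side of (11), multiplied by $r/2$, is the gradient of the conditional log density of $H$.

The matrix $H_\star$ is affine in the symmetric parts of $S_\pm$, with scalar coefficients. Hence
$$H_\star=\tau I+a_2D+\mathsf L_\star+O(\delta)$$
w.h.p., for deterministic $\tau,a_2$ and a noise term $\mathsf L_\star$. We claim that $\tau I+a_2D=a_1D+O(\delta)$. It suffices to check the diagonal entries $j=1$ and $j=r$.

Diagonal entries of noise terms are $O_P(r^{-1/2})$. So $H_{jj}$ lies w.h.p. in the interval $I_j=[a_1D_j-C\delta,\,a_1D_j+C\delta]$. Condition on $\mathcal H'$ and all the other entries of $H$. By (11), the density of $H_{jj}$ has, w.h.p., logarithmic derivative
$$\tfrac r2\big\{h(\tau+a_2D_j-t)+O(\delta)\big\}\quad\text{for bounded }t .$$
If the claim failed, this density would be monotone on the interval concentric with $I_j$ and three times as long. Then $I_j$ would have conditional probability at most $1/2$, a contradiction.

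Thus $X=\sqrt h(H-H_\star)$ has norm at most $C$ w.h.p. By (11), Theorem 1 applies to it conditionally on $\mathcal H'$, with $N=r/2$. We obtain (a) with $s=1/(2h)$ and
$$R=H_\star+\frac Y{2\sqrt h}=a_1D+\frac{\mathsf L+\mathsf L_\star}2+\frac W{2\sqrt h}+O(\delta).$$
Here $W$ is a GOE matrix independent of the noise terms, and we may replace those terms by their symmetric parts. By Lemma 5, conditionally on $Z_{22}$, we can couple $R$ w.h.p. within $\delta'$ of
$$R_0=a_1D+v\tilde G,\qquad0\le v\le C,\qquad\tilde G\text{ standard},\tag{12}$$
where $\delta'\to0$ as $\delta\to0$.

**Step 3: regularity.** We first treat $R_0$. For (12) and $\omega>0$, define
$$f(\omega)=\omega+v^2m_{a_1D}(\omega),\qquad f_1(\omega)=\omega+(v^2+s)m_{a_1D}(\omega).$$
For (10) and $\omega>1$, define
$$f(\omega)=(\omega-s)\Big(1+\frac1n\sum_j\frac{\sigma_j-s}{\omega-\sigma_j}\Big),\qquad f_1(\omega)=\omega\Big(1+\frac1n\sum_j\frac{\sigma_j}{\omega-\sigma_j}\Big).$$
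All these functions are convex. In both cases,
$$\lambda_{\max}(\bar R_0)\le\inf f+o_P(1).$$
For (12), this follows from the Sudakov–Fernique inequality. For (10), it is the absence of eigenvalues outside the limiting support (Bai and Silverstein, 2010).

Where $f'\ge c$, the Pastur and Marchenko–Pastur equations give, respectively, $m(f(\omega))=m_{a_1D}(\omega)+o_P(1)$ and $\tilde m(f(\omega))=(\omega-s)^{-1}+o_P(1)$. Substituting these shows that the function $\Phi_0$ belonging to $R_0$ satisfies
$$\Phi_0(f(\omega))=f_1(\omega)+o_P(1).\tag{13}$$

At a fixed small distance $t$ from the left end of its domain, (A2) gives $1-f_1'\ge ct^{-1/2}$ for large $r$. So the critical point $\omega_*$ of $f_1$ lies at distance between $c$ and $C$ from that end.

For (12), $f'(\omega_*)=s/(v^2+s)$. For (10),
$$f'(\omega_*)=1-\frac1n\sum_j\frac{(\sigma_j-s)^2}{(\omega_*-\sigma_j)^2}\ge1-(1-s)^2,$$
because $\sigma_j-s\le(1-s)\sigma_j$ and $n^{-1}\sum_j\sigma_j^2(\omega_*-\sigma_j)^{-2}=1$.

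In both cases $f''\le C$ near $\omega_*$. Hence $w_0=f(\omega_*)\ge\lambda_{\max}(\bar R_0)+c$ w.h.p. By (13) and convexity, $\Phi_0'(w_0)=o_P(1)$.

Replacing $R_0$ by $R$ changes $\lambda_{\max}(\bar R)$ and $\Phi'(w_0)$ by $O(\|R-R_0\|)$. Since $\Phi''\ge c$, the matrix $R$ is regular w.h.p. when $\delta$ is small. ∎

### A.4 Proof of Theorem 3

As a function of $Z$, the matrix $H$ is $C/\sqrt r$-Lipschitz in Frobenius norm on a set of probability tending to one. In (I) and (III), this is Lemma 1. In (II), it follows from Wedin's theorem and the spectral separation in the proof of Lemma 2.

Hence $\lambda_{\max}(H)=e_0+o_P(1)$ for a deterministic $e_0$. By Lemma 3 and (9), applied conditionally on $R$,
$$r^{2/3}\gamma^{-1/3}\big(\lambda_{\max}(H)-\mathsf e\big)\xrightarrow{\ d\ }\mathrm{TW}_1,\tag{14}$$
with random $\mathsf e=e_0+o_P(1)$ and $\gamma\asymp1$. In (III), we have transferred $K,\mathsf g,\mathsf e,\gamma$ from $\mathsf B$ to $H$ by a bounded affine change of variable. It remains to replace $\mathsf e$ and $\gamma$ by deterministic values.

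Fix a small $\eta$, and let
$$\mathcal D=\{|z-e_0-\eta|\le0.7\eta\},\qquad \mathcal D'=\{|z-e_0-\eta|\le0.8\eta\}.$$
Let $\mathcal A$ be the Lipschitz set above, intersected with $\{\lambda_{\max}(H)\le e_0+\eta/10\}$. For $z\in\mathcal D'$, the resolvent identity shows that $r\,m_H(z)$ is $C_\eta$-Lipschitz on $\mathcal A$.

Put $\bar m=\mathbb E[m_H\mid\mathcal A]$. Lipschitz extension and the Gaussian Poincaré inequality give $\mathrm{Var}(m_H(z)\mid\mathcal A)\le C_\eta r^{-2}$. Cauchy's formula on $\partial\mathcal D'$ and Lemma 4 then yield
$$\sup_{\mathcal D}|m_H-\bar m|+\sup_{\mathcal D}|\bar m-\mathsf g|=O_P(1/r).\tag{15}$$

By Lemma 6, the deterministic pair $(\bar{\mathsf e},\bar\gamma)=\mathrm{Edge}(\bar m,e_0+\eta)$ differs from $(\mathsf e,\gamma)$ by $O_P(r^{-5/6})$. Together with (14), this proves the theorem with
$$\mu=b_0(a_0+\sqrt y\,\bar{\mathsf e}),\qquad\varsigma=b_0\sqrt y\,\bar\gamma^{1/3}r^{-2/3}.$$
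The order of $\varsigma$ is immediate. The order of $\mu$ follows because $\lambda_{\max}(\mathsf B)\asymp1$ w.h.p., by Lemmas 1 and 2. ∎

### A.5 Proof of Theorem 4

We are in range (I) or (III). Put $H(E_1,E_2)=(\mathsf B(E_1,E_2)-a_0I)/\sqrt y$, with $E_1=Z+iZ'$ and $E_2=Z''$. The symmetric matrix $H(0,E_2)$ has the law of $H$.

Let $\mathcal A'$ be the subset of $\mathcal C$ on which
$$\sup_{|\zeta|\le1}\|H(\zeta E_1,E_2)-H(0,E_2)\|\le\eta/50,\qquad\lambda_{\max}(H(0,E_2))\le e_0+\eta/50 .$$
By Lemma 1, $\mathbb P(\mathcal A')\to1$ if $\epsilon\le c\eta$.

Fix $z\in\mathcal D'$. On $\mathcal A'$, the map $\zeta\mapsto m_{H(\zeta E_1,E_2)}(z)$ is holomorphic on the closed unit disc. Both $\mathcal A'$ and the law of $E_1$ are invariant under $E_1\mapsto e^{i\theta}E_1$. Therefore
$$\mathbb E\big[m_{H(E_1,E_2)}(z)\mid\mathcal A'\big]=\mathbb E\big[m_{H(0,E_2)}(z)\mid\mathcal A'\big].$$
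Both integrands are $C_\eta/r$-Lipschitz on $\mathcal A'$. As in (15), we conclude that
$$\sup_{\mathcal D}|m_{H(E_1,E_2)}-\bar m|=O_P(1/r).\tag{16}$$
The same holds after the symmetrization in Step 3 of Section 4.

The columns of $P_1U$ are orthonormal up to $O(\epsilon)$. So $B^\dagger$ is similar to $b_0(a_0I+\sqrt yH(E_1,E_2))$ through a matrix within $O(\epsilon)$ of a unitary matrix. By Lemmas 1 and 5, $\|H(E_1,E_2)\|\le C$ w.h.p. Since $\mathsf B(0,E_2)$ is positive semidefinite,
$$\|B^\dagger\|=b_0\big\{a_0+\sqrt y\,(e_0+O(\epsilon)+o_P(1))\big\}.$$
Also $\sqrt{rn}/\hat\lambda_r^2=b_0\sqrt y(1+O(\epsilon))$. In the coordinates of $H$, the point $z_0$ is therefore within $\eta/20$ of $e_0+\eta$ w.h.p.

The map Edge is equivariant under increasing affine changes of the spectral variable, with its second component scaling as the cube. Equations (15) and (16) and Lemma 6 show that its output, in the coordinates of $H$, is $(\bar{\mathsf e},\bar\gamma)+O_P(r^{-5/6})$. Dividing by the scale $r^{-2/3}$ proves the theorem. ∎

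## Appendix B: Supporting lemmas

**Lemma 4.** *In models (a) and (b), for each fixed small $\eta$ and uniformly over regular $R$,*
$$\sup_{|z-\mathsf e-\eta|\le0.8\eta}|m_{\mathsf H}(z)-\mathsf g(z)|=O_P(1/r).$$

*Proof.* In (a), write $\mathbf z=z$, $\mathbf R=R$ and $\mathbf G=G$. In (b), let $\mathbf z=\sqrt z$, and let $\mathbf R,\mathbf G$ be the symmetric dilations of $R,G$. Put $\mathcal G=(\mathbf z-\mathbf R-\sqrt s\mathbf G)^{-1}$.

Take $|z-\mathsf e-\eta|=0.9\eta$ and $|\mathrm{Im}\,z|\ge r^{-2}$. By (9) and Gaussian concentration, $\lambda_{\max}(\mathsf H)\le\mathsf e+\eta/20$ except with exponentially small probability. Thus $\|\mathcal G\|$ has bounded moments. By the Poincaré inequality, its normalized block traces have variance $O(r^{-2})$.

Gaussian integration by parts now gives
$$(\mathbf z-s\mathbf T-\mathbf R)\,\mathbb E\mathcal G=I+O(1/r).$$
In (a), $\mathbf T=r^{-1}\mathbb E\,\mathrm{tr}\,\mathcal G$. In (b), $\mathbf T$ is block diagonal with scalar blocks $n^{-1}\mathbb E\,\mathrm{tr}\,\mathcal G_{22}$ and $n^{-1}\mathbb E\,\mathrm{tr}\,\mathcal G_{11}$. Since $\mathbb E\mathcal G$ is bounded, we obtain $\mathbb E\mathcal G=(\mathbf z-s\mathbf T-\mathbf R)^{-1}+O(1/r)$.

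Let $\tilde w=z-s\mathbf T$ in (a). In (b), let $\tilde w$ be the product of the two diagonal scalars of $\mathbf z-s\mathbf T$. Taking traces gives
$$\Phi(\tilde w)=z+O(1/r),\qquad\mathbb E\,m_{\mathsf H}(z)=\Psi(\tilde w)+O(1/r).$$
The first order limit implies $\tilde w=\Psi^{-1}(\mathsf g(z))+o(1)$. There $|\Phi'|\ge c_\eta$, so the error is $O(1/r)$.

This proves the bound in $L^2$ on the circle, apart from arcs of length $O(r^{-2})$. On those arcs both functions are bounded w.h.p. Cauchy's formula finishes the proof. ∎

**Lemma 5.** *Let $\Gamma$ be $p\times r$ with i.i.d. $\mathcal N(0,1)$ entries, where $p\le Cn$ and $r\to\infty$.*

1. *For deterministic $F$ with $\|F\|\le C$, we have $\|\Gamma^{\mathsf T}F\Gamma-(\mathrm{tr}F)I\|\le C\sqrt{rn}$ w.h.p. For a bounded holomorphic family $F(z)$ on a disc, the bound is uniform on the concentric disc of half the radius.*
2. *For every $\delta'>0$ there is $y_0>0$ such that the following holds when $y\le y_0$. Conditionally on $Z_{22}$, the symmetric part of a noise term can be coupled w.h.p. within $\delta'$ of $vG$, where $G$ is a GOE matrix and $0\le v\le C$.*

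*Proof.* The Hanson–Wright inequality and a net argument give, for $t\ge1$ and with probability at least $1-2e^{-tr}$,
$$\|\Gamma^{\mathsf T}F\Gamma-(\mathrm{tr}F)I\|\le Ct\big(\sqrt r\|F\|_{\rm F}+r\|F\|\big).\tag{17}$$
For a holomorphic family, apply (17) to the $k$-th Taylor coefficient with $t=k+1$, and sum. This proves the first claim.

For the second, diagonalize the symmetric part of $F$. Round its eigenvalues to a fixed fine grid, and discard the values of multiplicity less than $c(\delta')n$. By (17), this changes the noise term by at most $\delta'/2$. What remains is a multiple of a GOE matrix, coming from $Z_{11}$, plus boundedly many independent multiples of centered white Wishart matrices.

Each Wishart matrix has at least $c(\delta')n$ degrees of freedom. For small $y_0$, its centered and rescaled ordered eigenvalues are uniformly close to the semicircle quantiles. This follows from the Marchenko–Pastur law, Bai and Yin (1988), and the extreme singular value bounds of Davidson and Szarek (2001). Its eigenvectors are Haar distributed and independent of its eigenvalues. Replacing these eigenvalues by those of an independent GOE matrix gives the coupling. ∎

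The last lemma is a stable extrapolation bound in the spirit of Demanet and Townsend (2019).

**Lemma 6.** *Let $K$ be holomorphic on $|g-g_*|<c_1$, real on the real axis and bounded by $1/c_1$. Suppose $K'(g_*)=0$ and $\gamma=K''(g_*)/2\ge c_1$. Let $\mathsf e=K(g_*)$, and let $\mathsf g$ be the branch of $K^{-1}$ with $\mathsf g(z)<g_*$ for $z>\mathsf e$.*

*Let $\eta\le\eta_0(c_1)$, and let $z_0$ be real with $|z_0-\mathsf e-\eta|\le\eta/10$. Suppose that $m$ is holomorphic on $\{|z-z_0|\le(z_0-\mathsf e)/2\}$, real on the real axis, and satisfies $|m-\mathsf g|\le A/r$ there. Then, as $r\to\infty$,*
$$\mathrm{Edge}(m,z_0)=(\mathsf e,\gamma)+O(r^{-5/6}),$$
*with a constant depending only on $A,\eta,c_1$.*

*Proof.* Put $\rho=\sqrt{(z_0-\mathsf e)/\gamma}$. On the disc,
$$\mathsf g(z)=g_*-\sqrt{(z-\mathsf e)/\gamma}\,\big(1+O(\sqrt\eta)\big).$$
Since $\sqrt{3/2}-1>1/5$, we have $|\mathsf g(z)-\mathsf g(z_0)|\ge\rho/5$ on its boundary. By Rouché's theorem, $m$ has a holomorphic inverse on $|g-g_0|\le\rho/6$, where $g_0=m(z_0)$. This inverse differs from $K$ by $O(1/r)$, because $z-K(m(z))=K(\mathsf g(z))-K(m(z))$.

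By Cauchy's estimate, the two Taylor polynomials of degree $k$ at $g_0$ differ by $O(18^k/r)=O(r^{-5/6})$ on $|g-g_0|\le3\rho$. On the same disc, the Taylor remainder of $K$ is $O((6\rho/c_1)^k)$. This is $O(1/r)$ once $\eta_0$ is so small that $6\rho/c_1\le e^{-20}$.

Hence $K_k-K$ and its first two derivatives are $O(r^{-5/6})$ on $[g_0,g_0+2\rho]$. On this interval $K''\ge c_1$, and $g_*$ lies near its midpoint. Therefore $\hat g=g_*+O(r^{-5/6})$, and the claim follows. ∎
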